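\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cat}[1]{\mathcal{#1}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\FinSet}{\mathbf{FinSet}}
\newcommand{\FinMon}{\mathbf{FinMonCat}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\HOM}{\mathrm{HOM}}
\newcommand{\ACC}{\mathrm{ACC}}
\newcommand{\Pol}{\mathrm{Pol}}
\DeclareMathOperator{\Aut}{Aut}
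\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Pic}{Pic}
\newcommand{\defemph}[1]{\textbf{#1}}

\title{Quantaloidal Constraint Satisfaction\\ with Finite Domains Captures NP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantaloidal constraint satisfaction problem (CSP) of Fujii, Iwamasa and Kimura replaces finite sets by the objects of a category with finite products. We ask whether the CSP dichotomy survives when these objects are finite algebraic structures given by their tables. We construct one essentially algebraic theory, with a single partial operation, such that every nontrivial language in NP is polynomial-time many-one equivalent to deciding whether a finite model maps to some fixed finite model. Hence, unless $\mathrm{P}=\mathrm{NP}$, the dichotomy fails and tractability is undecidable. This theory is built for the purpose, so we also examine a standard category, that of finite monoidal categories and strong monoidal functors. On a domain with two morphisms we give three relations with exactly the same polymorphisms. The first has its CSP in P, and the third has an NP-complete CSP. The CSP of the second is solvable in time $n^{O(\log n)}$ and, under the exponential time hypothesis, not in time $n^{o(\log n)}$.
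\end{abstract}

\section{Introduction}
\label{sec:introduction}

\subsection{Background}

For a finite relational structure $H$, the \emph{constraint satisfaction problem} (CSP) of $H$ asks whether a given finite structure has a homomorphism to $H$. Bulatov~\cite{Bul17} and Zhuk~\cite{Zhu20} proved that each such problem is in P or NP-complete, as Feder and Vardi~\cite{FV98} had conjectured. The \emph{polymorphisms} of $H$, that is, the homomorphisms $H^n\to H$, decide which case occurs. By contrast, NP as a whole contains problems of intermediate complexity unless $\mathrm{P}=\mathrm{NP}$~\cite{Lad75}.

Fujii, Iwamasa and Kimura~\cite{FIK21} observed that instances, solutions and polymorphisms make sense in the quantaloid $\cat{QA}$ built from any quantale $\cat{Q}$ and any category $\cat{A}$ with finite products. The variables then form an object $V$ of $\cat{A}$, the domain is another object $D$, and assignments are morphisms $V\to D$. For $\cat{A}=\FinSet$ and the quantale of extended real numbers, they proved a dichotomy whose border is again described by polymorphisms. Their framework raises the corresponding question for its other parameter:
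\begin{quote}
\emph{Does the dichotomy persist when $\FinSet$ is replaced by another category of finite algebraic structures?}
\end{quote}

The usual categorical meaning of ``algebraic structure'' is a model of an \emph{essentially algebraic theory}, or equivalently of a finite limit sketch. Graphs, posets, groups, categories and double categories are all of this kind. For the categories of finite copresheaves on a finite category, which come from sketches without limit cones, the answer is positive~\cite{HJO26}.

One can of course obtain intermediate problems from a CSP by admitting only a contrived class of inputs. This method is not directly available here, because \emph{the domain $D$ must satisfy the same axioms as the inputs}. Any system of equations and relations presents a model, and the morphisms from this model to $D$ are exactly the solutions of the system in $D$. So the axioms rule out no system of constraints. They only affect how large a model is needed to express it.

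\subsection{Our results}

Our main result is that this effect on size is enough to produce every complexity in NP.

\begin{theorem}
\label{thm:main}
There is an essentially algebraic theory, with two sorts and exactly one operation that is not total, whose category $\cat{A}$ of finite models has the following properties.
\begin{enumerate}
\item $\cat{A}$ has all finite limits and all finite colimits.
\item For each language $L\subseteq\{0,1\}^*$ in NP other than $\emptyset$ and $\{0,1\}^*$, there is an object $D\in\cat{A}$ such that $L$ is polynomial-time many-one equivalent to the problem of deciding whether a given $V\in\cat{A}$ has a morphism to $D$.
\end{enumerate}
\end{theorem}

Thus graph isomorphism and the decision version of factoring, for example, are equivalent to CSPs with finite domains in one fixed category. If $\mathrm{P}\neq\mathrm{NP}$, then the dichotomy fails in $\cat{A}$, and no computable criterion singles out the tractable domains (Corollary~\ref{cor:no-dichotomy}). Changing the quantale does not help (Remark~\ref{rem:quantale}).

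The main step is a way to impose on the inputs conditions that the domain violates (Theorem~\ref{thm:transfer}). We give the variables an equivalence relation and require the conditions only of the quotient. In the domain all elements are equivalent, so the conditions hold trivially. The danger is that a solution may give different values to equivalent variables. One partial operation removes this danger: a single disagreement copies the whole assignment into a semilattice, and morphisms from a finite semilattice to a fixed one can be listed in polynomial time. We then apply this construction to grids.

The theory in Theorem~\ref{thm:main} is designed for its proof. Our second result concerns a category in everyday use, the category $\FinMon$ of finite monoidal categories and strong monoidal functors. Let $\BB$ be the monoidal category with one object whose morphisms form the group of order two.

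\begin{theorem}
\label{thm:monoidal}
In $\FinMon$ there are three relations $\rho_1,\rho_2,\rho_3$ on $\BB$, each closed under monoidal natural isomorphism, which have exactly the same polymorphisms and satisfy the following, where $n$ is the input length.
\begin{enumerate}
\item $\CSP(\{\rho_1\})$ is in P.
\item $\CSP(\{\rho_2\})$ is in NP and is solvable in time $n^{O(\log n)}$. Under the exponential time hypothesis it is not solvable in time $n^{o(\log n)}$, and it is neither in P nor NP-hard.
\item $\CSP(\{\rho_3\})$ is NP-complete.
\end{enumerate}
\end{theorem}

The exponent $\log n$ comes from group cohomology: for a group $G$ of order $n$, the dimension of $H^2(G;\F)$ is $O(\log^2 n)$, and this order of growth is attained. We do not show that $\FinMon$ captures all of NP. Our theorems also make no claim about algebras with only total operations, or about finite categories and ordinary functors.

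\paragraph{Related work.}
Homomorphism problems with total operations were studied by Feder, Madelaine and Stewart~\cite{FMS04} and by Barto, DeMeo and Mottet~\cite{BDM21}. Barto and Mottet~\cite{BM23} characterised the finite algebras that receive only polynomially many homomorphisms. We use the case of semilattices, for which see~\cite[Proposition~10]{BM23}. The dichotomy for copresheaves is due to Hadek, Jakl and Opr\v{s}al~\cite{HJO26}, who suggest extending their approach to further kinds of structure.

The earlier non-dichotomy theorems known to us relax the CSP in other directions. Feder and Vardi~\cite{FV98} showed that several logical extensions of it capture NP, and Kun and Ne\v{s}et\v{r}il~\cite{KN08} did the same for classes defined by forbidden patterns. The idea of making incomplete encodings of a computation trivially satisfiable, which we use in Section~\ref{sec:NP}, goes back to~\cite{FV98}. For infinite domains, see Bodirsky and Grohe~\cite{BG08} and the recent paper~\cite{BBHS26}. In Theorem~\ref{thm:main} the domain is finite, and the inputs are all the finite models of a theory that the domain satisfies.

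Quasi-polynomial problems arising from $\log^2 n$ nondeterministic bits were studied by Papadimitriou and Yannakakis~\cite{PY96}. The description of monoidal functors by cocycles is classical; see, e.g.,~\cite{BL04}.

\paragraph{Outline.}
Section~\ref{sec:models} fixes the computational problems. Section~\ref{sec:transfer} turns CSPs with restricted inputs into unrestricted problems in a suitable category. In Section~\ref{sec:NP} we deduce Theorem~\ref{thm:main}. Section~\ref{sec:monoidal}, which depends only on Definition~\ref{def:CSP} and the conventions following it, proves Theorem~\ref{thm:monoidal}.

\section{CSPs in categories of finite models}
\label{sec:models}

We need the quantaloidal CSP only in the free quantaloid $\Pow\cat{A}$. Its objects are those of $\cat{A}$, and its morphisms are sets of parallel morphisms of $\cat{A}$.

\begin{definition}[\cite{FIK21}]
\label{def:CSP}
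Let $\cat{A}$ be a category with finite products and let $K,D\in\cat{A}$. A \defemph{$K$-ary relation} on $D$ is a subset $\rho\subseteq\cat{A}(K,D)$. A morphism $f\colon D^n\to D$ is a \defemph{polymorphism} of $\rho$ if $f\circ\langle s^1,\dots,s^n\rangle\in\rho$ whenever $s^1,\dots,s^n\in\rho$. We write $\Pol(\rho)_n$ for the set of these $f$.

Let $\cat{D}$ be a finite set of relations on $D$. An \defemph{instance} $I$ of $\CSP(\cat{D})$ consists of an object $V\in\cat{A}$ and a finite set $\cat{C}$ of \defemph{constraints} $(K,\mathbf{x},\rho)$, where $\rho\in\cat{D}$ is $K$-ary and $\mathbf{x}\colon K\to V$ is a morphism, called the \defemph{scope}. The task is to decide whether the set
\[
\Sol(I)=\bigcap_{(K,\mathbf{x},\rho)\in\cat{C}}\rho\swarrow\{\mathbf{x}\}
=\{\,s\colon V\to D\mid s\circ\mathbf{x}\in\rho\text{ for all }(K,\mathbf{x},\rho)\in\cat{C}\,\}
\]
is nonempty. When $\cat{D}$ is empty, this asks whether $V$ has a morphism to $D$, and we denote the problem by $\HOM(D)$.
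\end{definition}

All our objects and morphisms are finite and are encoded by their full tables. Valid encodings can be recognised in polynomial time, and all other strings count as negative instances. Two problems are called \defemph{equivalent} if each has a polynomial-time many-one reduction to the other.

There are several interchangeable ways to present essentially algebraic theories~\cite{AR94,PV07}. We use the partial Horn theories of~\cite{PV07}, and we always require finiteness.

\begin{definition}
An \defemph{essentially algebraic theory} has finitely many sorts, relation symbols, operation symbols and axioms. Each axiom is a universally quantified implication between finite conjunctions of atomic formulas. In a \defemph{model}, the sorts are possibly empty sets, the operations are partial functions, and the axioms hold. An atomic formula is true only if all its terms are defined, so that $t=t$ expresses that $t$ is defined. A \defemph{morphism} of models is a family of functions, one for each sort, preserving the relations and the graphs of the operations.
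\end{definition}

The models of such a theory form a complete and cocomplete category, in which limits are computed sortwise. In particular, the finite models form a category with finite products.

\begin{example}
Sets, graphs, posets and groups are models of theories in which every operation is total. Categories are the models of a theory with one partial operation, namely composition, which is defined exactly when a source equals a target.
\end{example}

Half of the dichotomy theorem holds in this generality. Call $f\colon D^4\to D$ \defemph{Siggers} if it satisfies $f(y,x,y,z)=f(x,y,z,x)$ in every sort. The theorem of Bulatov and Zhuk says that the CSP of a finite relational structure is in P if the structure has a Siggers polymorphism, and is NP-complete otherwise (see~\cite{BKW17} for this form of the criterion).

\begin{proposition}
\label{prop:half}
Let $\cat{A}$ be the category of finite models of an essentially algebraic theory, and let $\cat{D}$ be a finite set of relations on $D\in\cat{A}$. Then $\CSP(\cat{D})$ is in NP. It is in P if some Siggers morphism $D^4\to D$ is a polymorphism of every member of $\cat{D}$.
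\end{proposition}
\begin{proof}
Form a relational structure on the disjoint union of the sorts of $D$. Its relations are the sorts, the relations of $D$, the graphs of the operations of $D$, and the members of $\cat{D}$. Here a $K$-ary relation is read as a set of tuples indexed by the elements of $K$. An instance gives a structure of the same signature, and its solutions are the homomorphisms between the two. Thus $\CSP(\cat{D})$ reduces to an ordinary CSP.

A Siggers morphism as in the statement preserves all these relations. Extend it by a constant value on the quadruples of mixed sort. The extension is still Siggers. It is a polymorphism because each coordinate of each relation has a fixed sort.
\end{proof}

\section{Restricted inputs via one partial operation}
\label{sec:transfer}

Fix a finite relational signature $\sigma$, with symbols of positive arity. A \defemph{dependency} is a universally quantified implication $\varphi\Rightarrow x=y$, where $\varphi$ is a conjunction of relational atoms in which $x$ and $y$ occur. These are the equality-generating dependencies of database theory.

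Let $\Phi$ be a finite set of dependencies and $H$ a finite $\sigma$-structure. We write $\CSP_\Phi(H)$ for the problem of deciding whether a given finite $\sigma$-structure \emph{satisfying $\Phi$} has a homomorphism to $H$. We do not assume that $H$ satisfies $\Phi$, so this is not yet a problem of the form $\HOM(D)$.

If $\sim$ is an equivalence relation on a $\sigma$-structure $Y$, then $Y/{\sim}$ denotes the $\sigma$-structure on the set of classes whose relations are the images of those of $Y$.

\begin{definition}
\label{def:APhi}
An object of the category $\cat{A}_\Phi$ is a tuple $(Y,\sim,S,q)$ consisting of
\begin{itemize}
\item a finite $\sigma$-structure $Y$;
\item an equivalence relation $\sim$ on $Y$ such that $Y/{\sim}$ satisfies $\Phi$;
\item a finite join-semilattice $(S,\vee,0)$; and
\item a function $q\colon\{\,(a,b,c)\in Y^3\mid a\sim b\,\}\to S$.
\end{itemize}
A morphism $(Y,\sim,S,q)\to(Y',\sim',S',q')$ is a pair $(h,g)$, where $h\colon Y\to Y'$ is a homomorphism preserving the equivalence relation, $g\colon S\to S'$ preserves $\vee$ and $0$, and
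\begin{equation}
\label{eqn:morphism}
g(q(a,b,c))=q'(h(a),h(b),h(c))\qquad\text{for all }a,b,c\in Y\text{ with }a\sim b.
\end{equation}
\end{definition}

\begin{proposition}
\label{prop:APhi}
$\cat{A}_\Phi$ is the category of finite models of a two-sorted essentially algebraic theory in which every operation except $q$ is total. It has finite limits and finite colimits.
\end{proposition}
\begin{proof}
The axioms of equivalence relations and semilattices have the required form. So does the statement that $q(a,b,c)$ is defined if and only if $a\sim b$. To express that $Y/{\sim}$ satisfies a dependency $\varphi\Rightarrow x=y$, give every occurrence of a variable in $\varphi$ a fresh name, and add premises saying that the names of the same variable are related by $\sim$. As the conclusion take $x'\sim y'$, where $x'$ and $y'$ are names of $x$ and $y$.

Finite limits of finite models are finite. A finite colimit of finite models, taken among all models, is finitely generated. Its first sort is then finite, because no operation takes values in that sort. Its second sort is generated as a semilattice by finitely many generators and finitely many values of $q$, so it is finite as well.
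\end{proof}

For a finite $\sigma$-structure $H$, let $\widehat{H}=(H,\,H\times H,\,\Pow(H),\,q_H)$, where the power set $\Pow(H)$ is a semilattice under union and
\[
q_H(a,b,c)=\begin{cases}\emptyset&\text{if }a=b,\\ \{c\}&\text{if }a\neq b.\end{cases}
\]
The quotient of $H$ by $H\times H$ has at most one element, so it satisfies every dependency. Hence $\widehat{H}$ is an object of $\cat{A}_\Phi$, whether or not $H$ satisfies $\Phi$.

\begin{theorem}
\label{thm:transfer}
Let $\Phi$ be a finite set of dependencies and $H$ a finite $\sigma$-structure. Then $\CSP_\Phi(H)$ is equivalent to the problem $\HOM(\widehat{H})$ in $\cat{A}_\Phi$.
\end{theorem}
\begin{proof}
Let $V=(Y,\sim,S,q)$ be an object of $\cat{A}_\Phi$. Call a morphism $(h,g)\colon V\to\widehat{H}$ \emph{uniform} if $h$ is constant on each class of $\sim$.

A uniform morphism induces a homomorphism $Y/{\sim}\to H$. Conversely, given such a homomorphism, let $h$ be its composite with the quotient map, and let $g$ be constantly $\emptyset$. Both sides of \eqref{eqn:morphism} are then empty. Therefore
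\begin{equation}
\label{eqn:uniform}
V\text{ has a uniform morphism to }\widehat{H}\iff Y/{\sim}\text{ has a homomorphism to }H.
\end{equation}

We claim that the non-uniform morphisms can be listed in polynomial time. Let $(h,g)$ be one, and choose $a\sim b$ with $h(a)\neq h(b)$. By \eqref{eqn:morphism},
\begin{equation}
\label{eqn:recover-h}
g(q(a,b,c))=\{h(c)\}\qquad\text{for every }c\in Y.
\end{equation}
Thus $a$, $b$ and $g$ determine $h$. For each $t\in H$, the set $\{\,m\in S\mid t\notin g(m)\,\}$ contains $0$, is downward closed, and is closed under joins. Writing $m_t$ for its greatest element, we obtain
\begin{equation}
\label{eqn:recover-g}
g(m)=\{\,t\in H\mid m\not\leq m_t\,\}\qquad\text{for every }m\in S.
\end{equation}
So it suffices to run through the at most $|Y|^2|S|^{|H|}$ choices of $a$, $b$ and $(m_t)_{t\in H}$. For each choice we define $g$ by \eqref{eqn:recover-g}, check that \eqref{eqn:recover-h} defines a function $h$, and test whether $(h,g)$ is a non-uniform morphism. Since $H$ is fixed, this proves the claim.

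We now reduce $\HOM(\widehat{H})$ to $\CSP_\Phi(H)$. If $V$ has a non-uniform morphism to $\widehat{H}$, output the empty structure, which is a positive instance. Otherwise output $Y/{\sim}$. This structure satisfies $\Phi$, and \eqref{eqn:uniform} shows that the answer is preserved.

For the converse reduction, send a structure $Y$ satisfying $\Phi$ to $(Y,=,\{0\},0)$. Every morphism from this object to $\widehat{H}$ is uniform, so \eqref{eqn:uniform} applies again.
\end{proof}

\begin{remark}
Suppose that $q$ is deleted from Definition~\ref{def:APhi}. The semilattice then plays no role in $\HOM(D)$, since it can be sent to $0$. The remaining axioms only force pairs into $\sim$. An arbitrary structure can be closed under them in polynomial time without changing its homomorphisms to $D$. Hence every $\HOM(D)$ becomes equivalent to an ordinary CSP, and the dichotomy holds. With $q$ present, the free model on a structure $Y$ is still finite, but its semilattice is free on the triples in the domain of $q$ and has exponential size.
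\end{remark}

\section{A finite domain for each problem in NP}
\label{sec:NP}

By Theorem~\ref{thm:transfer}, it remains to find one set $\Phi$ for which the problems $\CSP_\Phi(H)$ exhaust NP.

Let $\Lambda=\{0,1,\square\}\times\{0,1\}^2$, and call its elements \defemph{labels}. A label $(\ell,b_1,b_2)$ has the \defemph{letter} $\ell$, and it is \defemph{$i$-final} if $b_i=1$. From now on, $\sigma$ consists of a unary symbol $O$, a unary symbol $U_\lambda$ for each $\lambda\in\Lambda$, and binary symbols $R_1$ and $R_2$. An element of $U_\lambda$ is said to \emph{carry} the label $\lambda$. An element may carry several labels or none. If it carries exactly one, we call the element $i$-final when that label is.

Let $\Phi$ consist of the dependencies
\begin{align}
O(a)\wedge O(a')&\implies a=a',\label{eqn:G1}\\
R_i(a,b)\wedge R_i(a,b')&\implies b=b'\qquad(i=1,2),\label{eqn:G2}\\
R_1(a,b)\wedge R_2(b,c)\wedge R_2(a,b')\wedge R_1(b',c')&\implies c=c'.\label{eqn:G3}
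\end{align}
A finite $\sigma$-structure satisfying $\Phi$ is called a \defemph{board}. In a board, the element of $O$ is the \defemph{origin}, and the element $b$ with $R_i(a,b)$ is the \defemph{$i$-successor} of $a$. Either may fail to exist. We first encode computations on complete rectangular boards, and then deal with all other boards.

\subsection{Pictures and tiling systems}

Write $[n]=\{1,\dots,n\}$, $e_1=(1,0)$ and $e_2=(0,1)$.

\begin{definition}
A \defemph{picture} is a function $P\colon[n_1]\times[n_2]\to\Lambda$, with $n_1,n_2\geq1$, such that $P(x)$ is $i$-final exactly when $x_i=n_i$. Its board $Y_P$ has the underlying set $[n_1]\times[n_2]$ and the origin $(1,1)$. The element $x$ carries the single label $P(x)$, and has the $i$-successor $x+e_i$ whenever $x_i<n_i$.

A \defemph{tiling system} is a finite $\sigma$-structure $T$ in which every element carries exactly one label, elements related by $R_1$ agree in the bit $b_2$, and elements related by $R_2$ agree in the bit $b_1$. It \defemph{accepts} $P$ if there is a homomorphism $Y_P\to T$. We write $\ACC(T)$ for the problem of deciding whether $T$ accepts a given picture.
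\end{definition}

The next lemma uses the classical simulation of machines by Wang tiles (see, e.g.,~\cite{vEB97}). We run a second machine as a clock, since otherwise a small rectangle could pose a question about truncated runs that is harder than the language itself.

\begin{lemma}
\label{lem:tableau}
Let $L\subseteq\{0,1\}^*$ be in NP and different from $\emptyset$ and $\{0,1\}^*$. Then there is a tiling system $T$ such that $\ACC(T)$ is equivalent to $L$. It can be computed from a nondeterministic machine for $L$ together with a polynomial bound on its running time.
\end{lemma}
\begin{proof}
We use Turing machines with one tape, infinite to the right, and with the blank symbol $\square$. The head starts on the first cell and moves at every step, and accepting states have no transitions. Let $M$ be a nondeterministic machine for $L$ all of whose runs on $w$ have at most $p(|w|)$ steps, where $p$ is a polynomial. Let $C$ be a deterministic polynomial-time machine which, on each input $w$, visits the cell $p(|w|)+1$ and then accepts.

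Say that a machine \emph{fits} a picture $P$ on $[n_1]\times[n_2]$ if the letters in the first row $x_2=1$ spell $w\square\cdots\square$ for some $w\in\{0,1\}^*$, and the machine has an accepting run on $w$ that takes at most $n_2$ steps and stays within the first $n_1$ cells.

To a machine we associate the following square tiles, listing the colours of their sides in the order south, north, west, east. Here $\gamma$ and $\gamma''$ range over tape symbols, and a dot is a neutral colour.
\begin{itemize}
\item The tiles $(\gamma,\gamma,\cdot,\cdot)$, and the tiles $(\kappa\gamma,\kappa\gamma,\cdot,\cdot)$ for each accepting state $\kappa$.
\item For each transition from $(\kappa,\gamma)$ to $(\kappa',\gamma')$ moving right, the tiles $(\kappa\gamma,\gamma',\cdot,\overrightarrow{\kappa'})$ and $(\gamma'',\kappa'\gamma'',\overrightarrow{\kappa'},\cdot)$.
\item For each such transition moving left, the tiles $(\kappa\gamma,\gamma',\overleftarrow{\kappa'},\cdot)$ and $(\gamma'',\kappa'\gamma'',\cdot,\overleftarrow{\kappa'})$.
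\end{itemize}
Consider a row of matching tiles with neutral ends, whose south side spells a configuration. Its north side spells a next configuration, or the same one if the state is accepting. Every step that stays within the row arises in this way. Hence the run required above exists exactly when the rectangle has a tiling with neutral west and east boundaries, with the initial configuration on the south boundary, and with no non-accepting state on the north boundary.

Let an element of $T$ consist of a label, a tile for $M$, a tile for $C$, and two flags meaning ``first row'' and ``first column''. The elements of $O$ are those with both flags set. The relation $R_1$ requires that both tiles match horizontally, that $b_2$ and the first-row flag are preserved, and that the second element lacks the first-column flag. The relation $R_2$ is defined symmetrically. These rules force the flags to be correct under any homomorphism $Y_P\to T$. The boundary conditions are now conditions on single elements, and we discard the elements violating them. Finally, we require in $R_1$ that in the first row the letter $\square$ is followed by $\square$. Then $T$ accepts $P$ if and only if both $M$ and $C$ fit $P$.

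Whether $C$ fits $P$ can be decided in polynomial time by simulation. If it does not, we map $P$ to a fixed word outside $L$. If it does, then $n_1>p(|w|)$ and $n_2\geq p(|w|)$, so $M$ fits $P$ exactly when $w\in L$, and we map $P$ to $w$. This reduces $\ACC(T)$ to $L$. Conversely, given $w$, we run $C$ and output a picture with first row $w\square\cdots\square$ that is large enough for $C$ to fit.
\end{proof}

\subsection{Arbitrary boards}

A board may lack labels or edges, carry conflicting labels, or wrap around. We enlarge $T$ so that none of these defects leads to a harder question.

Let $H_T$ be the $\sigma$-structure on $T\sqcup\{z_0,z_1,z_2,\ast\}$ defined as follows. We call $z_0,z_1,z_2$ the \defemph{probes}; they will trace a path from the origin to a defect.
\begin{itemize}
\item The relation $O$ consists of the three probes and the elements of $O$ in $T$.
\item Each element of $T$ keeps its label. The element $\ast$ carries all labels, and $z_0$ carries none. For $i=1,2$, the probe $z_i$ carries exactly the labels that are not $i$-final.
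\item If $u\in T$ is not $i$-final, then $R_i(u,v)$ holds exactly when $v\in T$ and $R_i(u,v)$ holds in $T$. If $u=z_i$, then $R_i(u,v)$ holds exactly when $v$ is a probe. For every other $u$, it holds for all $v$.
\end{itemize}

\begin{definition}
Let $Y$ be a board with origin $o$. An \defemph{escape} is a set $E\subseteq Y$ containing $o$ such that each $a\in E$ satisfies at least one of the following:
\begin{itemize}
\item[$(\mathrm{E}_0)$] $a$ carries no label;
\item[$(\mathrm{E}_i)$] $a$ carries no $i$-final label, and its $i$-successor, if it has one, lies in $E$ \quad($i=1,2$).
\end{itemize}
We say that $Y$ \defemph{displays} a picture $P$ if there is an injective homomorphism $Y_P\to Y$ such that every element of its image carries exactly one label.
\end{definition}

\begin{lemma}
\label{lem:boards}
Let $T$ be a tiling system and $Y$ a board with an origin. Then $Y$ has a homomorphism to $H_T$ if and only if $Y$ has an escape or displays a picture accepted by $T$.
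\end{lemma}
\begin{proof}
Given an escape $E$, send each $a\in E$ to a probe $z_j$ such that $a$ satisfies $(\mathrm{E}_j)$, and send the rest of $Y$ to $\ast$. This is a homomorphism by the definition of $H_T$.

Suppose that $y\colon Y_P\to Y$ displays $P$ and that $\tau\colon Y_P\to T$ is a homomorphism. Send $y(x)$ to $\tau(x)$ and the rest of $Y$ to $\ast$. This preserves labels, and it preserves $O$ by \eqref{eqn:G1}. An $R_i$-edge needs checking only if it starts at some $y(x)$ with $x_i<n_i$. By \eqref{eqn:G2} such an edge ends at $y(x+e_i)$, so it is preserved.

For the converse, let $h\colon Y\to H_T$ be a homomorphism, and assume that $Y$ has no escape. If $h(o)$ were a probe, the preimage of the probes would be an escape. Hence $h(o)\in T$.

Call an edge $R_i(a,b)$ \emph{proper} if $a$ carries no $i$-final label, and let $X$ be the set of elements reachable from $o$ along proper edges. Every $a\in X$ carries a label, and has an $i$-successor unless it carries an $i$-final label. Otherwise the elements of a proper path from $o$ to $a$ would form an escape. Likewise, $X$ contains no cycle of proper edges, since such a cycle and a proper path leading to it would form an escape.

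If $a\in X$ and $h(a)\in T$, then $a$ carries exactly one label, namely that of $h(a)$. So $h$ sends the proper edges leaving $a$ to edges of $T$. By induction, $h(X)\subseteq T$. It follows that all elements of $X$ carry exactly one label, that proper $R_1$-edges in $X$ preserve $b_2$, and that proper $R_2$-edges in $X$ preserve $b_1$.

Following $i$-successors from $o$, we reach a first $i$-final element, say after $n_i-1$ steps. We construct $y\colon[n_1]\times[n_2]\to X$ such that $y(1,1)=o$ and
\begin{equation}
\label{eqn:grid}
y(x)\text{ is $i$-final}\iff x_i=n_i,\qquad\qquad R_i(y(x),y(x+e_i))\quad\text{whenever }x_i<n_i.
\end{equation}
The two walks from $o$ define $y$ on the first row and the first column, and the final bits are correct there by the preservation of $b_1$ and $b_2$. Let $x_1,x_2>1$, and proceed by induction on $x_1+x_2$. The element $y(x-e_1)$ is not $1$-final, so it has a $1$-successor in $X$. Similarly $y(x-e_2)$ has a $2$-successor. The two coincide by \eqref{eqn:G3}, applied at $y(x-e_1-e_2)$, and we call this element $y(x)$. It has the bit $b_2$ of $y(x-e_1)$ and the bit $b_1$ of $y(x-e_2)$, so \eqref{eqn:grid} continues to hold.

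By \eqref{eqn:G2} and \eqref{eqn:grid}, the number of $R_i$-steps from $y(x)$ to the first $i$-final element is $n_i-x_i$. Thus $y(x)$ determines $x$, and $y$ is injective. The labels of the elements $y(x)$ form a picture $P$ displayed by $Y$, and $h\circ y$ is a homomorphism $Y_P\to T$.
\end{proof}

\begin{proposition}
\label{prop:boards}
If a tiling system $T$ accepts at least one picture, then $\CSP_\Phi(H_T)$ is equivalent to $\ACC(T)$.
\end{proposition}
\begin{proof}
A board without an origin is a positive instance, since all of it can be sent to $\ast$. Let $Y$ have an origin. Starting from $E=Y$, repeatedly delete any element that satisfies none of $(\mathrm{E}_0)$, $(\mathrm{E}_1)$, $(\mathrm{E}_2)$. No element of an escape is ever deleted, so an escape exists exactly when the origin survives. We map boards without an origin, and boards with an escape, to a fixed accepted picture.

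A board displays at most one picture. Indeed, $n_1$ and $n_2$ are determined by the walks from the origin to the first final elements, and the map $Y_P\to Y$ is determined by \eqref{eqn:G1} and \eqref{eqn:G2}. Since $n_1,n_2\leq|Y|$, the only candidate can be found and checked in polynomial time. We map each remaining board to the picture it displays, or to a fixed negative instance if there is none. By Lemma~\ref{lem:boards}, this is a reduction to $\ACC(T)$.

Conversely, $Y_P$ displays $P$. It has no escape, because an element of a nonempty subset that maximises $x_1+x_2$ satisfies none of the three conditions. So $P\mapsto Y_P$ is a reduction in the other direction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\cat{A}=\cat{A}_\Phi$ for the dependencies \eqref{eqn:G1}--\eqref{eqn:G3}, which do not depend on $L$. Proposition~\ref{prop:APhi} gives the theory and clause~1. Given $L$, take $T$ from Lemma~\ref{lem:tableau}. It accepts some picture because $L\neq\emptyset$. By Lemma~\ref{lem:tableau}, Proposition~\ref{prop:boards} and Theorem~\ref{thm:transfer}, the problems
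\[
L,\qquad\ACC(T),\qquad\CSP_\Phi(H_T),\qquad\HOM(\widehat{H_T})
\]
are all equivalent.
\end{proof}

\begin{corollary}
\label{cor:no-dichotomy}
Assume $\mathrm{P}\neq\mathrm{NP}$, and let $\cat{A}$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item For some $D\in\cat{A}$, the problem $\HOM(D)$ is in NP but is neither in P nor NP-complete.
\item It is undecidable whether a given $D\in\cat{A}$ has $\HOM(D)$ in P.
\end{enumerate}
\end{corollary}
\begin{proof}
Clause~1 follows from Ladner's theorem~\cite{Lad75}. For clause~2, encode SAT over $\{0,1\}$ and fix $w_0\in\mathrm{SAT}$. For a Turing machine $M$, let $L_M$ consist of $w_0$ and all $w\in\mathrm{SAT}$ such that $M$ does not halt on the empty input within $|w|$ steps. If $M$ halts, then $L_M$ is finite; otherwise $L_M=\mathrm{SAT}$. From $M$ we can compute a nondeterministic machine for $L_M$ with a polynomial time bound, and hence the corresponding object $D$. Then $\HOM(D)$ is in P if and only if $M$ halts.
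\end{proof}

In particular, if $\mathrm{P}\neq\mathrm{NP}$, the sufficient condition in Proposition~\ref{prop:half} cannot be replaced by any decidable condition that is also necessary.

\begin{remark}
\label{rem:quantale}
Let $\cat{Q}$ be any quantale with at least two elements. In $\cat{QA}$, an instance without constraints gives every morphism $V\to D$ the value $\top$. Its optimal value in the sense of~\cite{FIK21} is therefore $\top$ if such a morphism exists and $\bot$ otherwise. So Theorem~\ref{thm:main} applies to the quantaloidal CSP in $\cat{QA}$ for every such $\cat{Q}$.
\end{remark}

\section{CSPs and polymorphisms in $\Pow\FinMon$}
\label{sec:monoidal}

We now turn to $\FinMon$. An object is given by tables for its composition, its tensor product, its associators $\alpha_{a,b,c}$ and its unitors $l_a,r_a$. The unit object is written $\one$. A morphism $\mathbf{x}\colon K\to V$ is a functor equipped with coherent natural isomorphisms $\mathbf{x}_{a,b}\colon\mathbf{x}a\otimes\mathbf{x}b\to\mathbf{x}(a\otimes b)$ and $\mathbf{x}_0\colon\one\to\mathbf{x}\one$. Finite products are formed componentwise. A solution can be guessed and checked in polynomial time, so every $\CSP(\cat{D})$ in this category is in NP. We regard a monoid as a monoidal category having only identity morphisms.

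\subsection{Monoidal functors as cocycles}

The domain $\BB$ is the strict monoidal category with one object and the set of morphisms $\F$, in which both composition and tensor product are addition. A morphism $s\colon V\to\BB$ consists of bits $s(f)$, $s_{a,b}$ and $s_0$, indexed by the morphisms $f$ and the objects $a,b$ of $V$. The axioms of a monoidal functor become
\begin{align}
s(g\circ f)&=s(f)+s(g),\label{eqn:M1}\\
s(f\otimes g)&=s(f)+s(g)+s_{a,b}+s_{a',b'}\qquad(f\colon a\to a',\ g\colon b\to b'),\label{eqn:M2}\\
s(\alpha_{a,b,c})&=s_{a,b}+s_{a\otimes b,c}+s_{b,c}+s_{a,b\otimes c},\label{eqn:M3}\\
s(l_a)&=s_0+s_{\one,a},\qquad s(r_a)=s_0+s_{a,\one}.\label{eqn:M4}
\end{align}
Hence $Z(V)=\FinMon(V,\BB)$ is a vector space over $\F$, and a basis of it can be computed in polynomial time. Each function $t$ from the objects of $V$ to $\F$ gives an element $\delta t\in Z(V)$, namely
\[
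(\delta t)(f\colon a\to a')=t(a)+t(a'),\qquad(\delta t)_{a,b}=t(a)+t(b)+t(a\otimes b),\qquad(\delta t)_0=t(\one).
\]
A monoidal natural isomorphism from $s$ to $s'$ is a function $t$ with $s'=s+\delta t$. Let $H^2(V)$ be the quotient of $Z(V)$ by the subspace of all $\delta t$. If $V$ is a monoid, then $Z(V)$ is its space of $2$-cocycles, with $s_0=s_{\one,\one}$. In particular, for a group $G$ we recover $H^2(G)=H^2(G;\F)$.

Precomposition with a morphism $\mathbf{x}\colon K\to V$ is given by
\[
(s\circ\mathbf{x})(f)=s(\mathbf{x}f),\qquad(s\circ\mathbf{x})_{a,b}=s_{\mathbf{x}a,\mathbf{x}b}+s(\mathbf{x}_{a,b}),\qquad(s\circ\mathbf{x})_0=s_0+s(\mathbf{x}_0).
\]
It is linear and sends $\delta t$ to $\delta(t\circ\mathbf{x})$, so it induces a linear map $H^2(V)\to H^2(K)$.

An object $a$ of $V$ is \defemph{invertible} if $a\otimes b\cong\one\cong b\otimes a$ for some $b$. The invertible objects and the isomorphisms between them form a monoidal subcategory $\Pic V$.

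\begin{lemma}
\label{lem:Pic}
If $V$ has at most $2^\ell$ morphisms, then $\dim H^2(\Pic V)\leq\ell+\ell(\ell+1)/2$.
\end{lemma}
\begin{proof}
Restriction to the automorphisms of $\one$ gives a linear map $H^2(\Pic V)\to\Hom(\Aut(\one),\F)$, whose target has dimension at most $\ell$. We bound the dimension of its kernel.

Let $s\in Z(\Pic V)$ vanish on $\Aut(\one)$. For invertible $a$, the functor $(-)\otimes a$ is an equivalence. So every automorphism of $a$ has the form $l_a\circ(f\otimes\id_a)\circ l_a^{-1}$ with $f\in\Aut(\one)$. By \eqref{eqn:M1} and \eqref{eqn:M2}, $s$ vanishes on all automorphisms. Choose a representative of each isomorphism class, and let $t(a)$ be the value of $s$ on any isomorphism from the representative to $a$. After adding $\delta t$ to $s$, we have $s(f)=0$ for every morphism $f$.

Now \eqref{eqn:M2} says that $s_{a,b}$ depends only on the isomorphism classes of $a$ and $b$. These classes form a group $G$ of order at most $2^\ell$. By \eqref{eqn:M3} and \eqref{eqn:M4}, $s$ is the composite of the projection $\Pic V\to G$ with a $2$-cocycle on $G$. So the kernel has dimension at most $\dim H^2(G;\F)$.

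Let $G_2$ be a Sylow $2$-subgroup of $G$, of order $2^k$. The restriction $H^2(G;\F)\to H^2(G_2;\F)$ is injective~\cite[Section~III.10]{Bro82}. A central series of $G_2$ with factors of order two yields a presentation with $k$ generators and $k(k+1)/2$ relators, one for the square of each generator and one for the commutator of each pair. The presentation complex is the $2$-skeleton of a classifying space for $G_2$. Hence $\dim H^2(G_2;\F)\leq k(k+1)/2$, and $k\leq\ell$.
\end{proof}

\subsection{Three relations with the same polymorphisms}

For $N\geq1$, let $W_N$ be the monoid obtained by adjoining a unit to the set $\{0,\dots,N\}\times\{0,1\}$ with the multiplication $(i,j)(i',j')=(i,j')$. That such rectangular bands have nontrivial second cohomology is known; see~\cite{Fie02} for $W_1$.

\begin{definition}
For $r=1,2,3$ we define an arity $K_r$ and three linear forms $\theta_1,\theta_2,\theta_3$ on $Z(K_r)$. Here $e_1,e_2,e_3$ is the standard basis of $\F^3$.
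\begin{enumerate}
\item $K_1=\BB^3$, whose \emph{morphisms} form the group $\F^3$, and $\theta_i(s)=s(e_i)$.
\item $K_2$ is the group $\F^3$, whose elements are now the \emph{objects}, and $\theta_i(s)=s_{e_i,e_i}+s_{0,0}$.
\item $K_3=W_3$, and
\begin{equation}
\label{eqn:theta3}
\theta_i(s)=\sum_{j\in\{0,1\}}\big(s_{(0,j),(i,0)}+s_{(0,j),(0,0)}\big).
\end{equation}
\end{enumerate}
Write $\theta=(\theta_1,\theta_2,\theta_3)$. In each case, let
\[
\rho_r=\{\,s\in Z(K_r)\mid\theta(s)\in\{e_1,e_2,e_3\}\,\}.
\]
\end{definition}

Substitution shows that $\theta(\delta t)=0$ in all three cases. So each $\rho_r$ is closed under monoidal natural isomorphism.

Moreover, $\theta$ takes every value $z\in\F^3$. For $K_1$, take $s(f)=\sum_iz_if_i$, with the other bits zero. For $K_2$, take $s_{a,b}=\sum_iz_ia_ib_i$, noting that every bilinear map is a cocycle. For $K_3$ we record a more general fact. Given $z\in\F^N$, put $z_0=0$ and define $s$ on $W_N$ by
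\begin{equation}
\label{eqn:band}
s_{(i,j),(i',j')}=j\,z_{i'},\qquad s_{\one,a}=s_{a,\one}=0.
\end{equation}
At the triple $(i,j),(i',j'),(i'',j'')$, the right-hand side of \eqref{eqn:M3} is $jz_{i'}+j'z_{i''}+j'z_{i''}+jz_{i'}=0$. It also vanishes when one argument is the unit. So $s\in Z(W_N)$, and \eqref{eqn:theta3} gives $\theta_i(s)=z_i$ for all $i\in[N]$.

\begin{proposition}
\label{prop:same-Pol}
For each $r\in\{1,2,3\}$ and each $n$, the set $\Pol(\rho_r)_n$ consists of the morphisms $\BB^n\to\BB$ that are isomorphic to a projection. In particular, it does not depend on $r$.
\end{proposition}
\begin{proof}
By \eqref{eqn:M1}--\eqref{eqn:M4}, a morphism $p\colon\BB^n\to\BB$ consists of a linear form $p(f)=\sum_ic_if_i$ and a bit $\varepsilon=p_0=p_{\one,\one}$. It is isomorphic to a projection exactly when the number $k$ of nonzero coefficients $c_i$ is $1$. For $s^1,\dots,s^n\in Z(K_r)$ we have
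\[
p\circ\langle s^1,\dots,s^n\rangle=\sum_ic_is^i+\delta t,
\]
where $t$ is constantly $\varepsilon$. Since $\theta$ is surjective and vanishes on $\delta t$, the morphism $p$ preserves $\rho_r$ if and only if every sum of $k$ vectors from $\{e_1,e_2,e_3\}$ lies in that set. This holds for $k=1$. It fails for even $k$, since $ke_1=0$, and for odd $k\geq3$, since $(k-2)e_1+e_2+e_3=(1,1,1)$.
\end{proof}

For the lower bounds we use \emph{positive 1-in-3-SAT}. Its input is a set of triples of Boolean variables, and it asks for an assignment making exactly one entry of each triple true. This problem is NP-complete~\cite{Sch78}. The \emph{exponential time hypothesis} (ETH) states that, for some $\epsilon>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\epsilon N})$. By the sparsification lemma~\cite{IPZ01}, ETH excludes algorithms subexponential in the number of clauses. The reduction from 3-SAT replaces each variable and clause by a gadget of constant size. Hence, under ETH, positive 1-in-3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$.

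\begin{proof}[Proof of Theorem~\ref{thm:monoidal}]
In view of Proposition~\ref{prop:same-Pol}, only the complexity statements remain. For an instance of $\CSP(\{\rho_r\})$ of length $n$, with object $V$ and set of constraints $\cat{C}$, consider the linear map
\[
\Theta\colon Z(V)\to(\F^3)^{\cat{C}},\qquad s\mapsto\big(\theta(s\circ\mathbf{x})\big)_{(K_r,\mathbf{x},\rho_r)\in\cat{C}}.
\]
The instance has a solution if and only if the image of $\Theta$ meets $\{e_1,e_2,e_3\}^{\cat{C}}$. We can compute a basis of the image by Gaussian elimination and then list all its elements. This decides the instance in time $2^{\operatorname{rank}\Theta}\,n^{O(1)}$.

\emph{Clause 1.} For a scope $\mathbf{x}\colon K_1\to V$ we have $\theta_i(s\circ\mathbf{x})=s(\mathbf{x}_0^{-1}\circ\mathbf{x}(e_i)\circ\mathbf{x}_0)$. Thus $\Theta$ factors through $\Hom(\Aut(\one),\F)$, which has at most $n$ elements. The algorithm therefore runs in polynomial time.

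\emph{Clause 2.} A scope $\mathbf{x}\colon K_2\to V$ satisfies $\mathbf{x}a\otimes\mathbf{x}a\cong\mathbf{x}0\cong\one$ for every $a\in\F^3$, and its structure maps are isomorphisms. So it factors through $\Pic V$, and $\Theta$ factors through $H^2(\Pic V)$. By Lemma~\ref{lem:Pic}, the rank of $\Theta$ is $O(\log^2n)$, and the algorithm runs in time $n^{O(\log n)}$.

For the lower bound, take an instance of positive 1-in-3-SAT with $N$ variables, and hence with at most $N^3$ triples. Put $m=\lceil\sqrt{N}\,\rceil$ and name the variables by distinct pairs $(i,j)\in[m]^2$. Let $V$ be the group $\F^m\times\F^m$, and let $g_{ij}=(e_i,e_j)\in V$, where $e_1,\dots,e_m$ is the standard basis. For each triple of variables, impose $\rho_2$ with the scope $\F^3\to V$ that sends the three basis vectors to the corresponding elements $g_{ij}$.

If $s$ is a solution, then $z_{ij}=s_{g_{ij},g_{ij}}+s_{0,0}$ is a satisfying assignment. Conversely, let $(z_{ij})$ be a satisfying assignment, extended by zero to the unused pairs. The bilinear map
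\[
s_{(a,b),(a',b')}=\sum_{i,j\in[m]}z_{ij}\,a_i\,b'_j
\]
is a cocycle with $s_{g_{ij},g_{ij}}+s_{0,0}=z_{ij}$, so it is a solution.

The new instance has length $n=2^{O(\sqrt{N})}$ and can be written down in time $2^{O(\sqrt{N})}$. An algorithm running in time $n^{o(\log n)}$ would thus solve positive 1-in-3-SAT in time $2^{o(N)}$, contrary to ETH. If $\CSP(\{\rho_2\})$ were NP-hard, the upper bound would put 3-SAT in quasi-polynomial time, again contrary to ETH.

\emph{Clause 3.} Take an instance of positive 1-in-3-SAT with the variables $1,\dots,N$, and let $V=W_N$. For each triple $(v_1,v_2,v_3)$, impose $\rho_3$ with the scope $\mathbf{x}\colon W_3\to W_N$ given by $(0,j)\mapsto(0,j)$ and $(i,j)\mapsto(v_i,j)$ for $i\in[3]$. With the notation \eqref{eqn:theta3}, we have $\theta_i(s\circ\mathbf{x})=\theta_{v_i}(s)$. So $s$ is a solution exactly when $(\theta_v(s))_{v\in[N]}$ is a satisfying assignment, and by \eqref{eqn:band} every assignment arises from some $s$. Since $W_N$ has $2N+3$ elements, this is a polynomial-time reduction.
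\end{proof}

\end{document}
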